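# A Short Proof for Bertsekas's Auction Max-Flow Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Bertsekas's theorem that his auction max-flow algorithm finds a minimum cut in $O(N^2A)$ time, in a network with $N$ nodes and $A$ arcs. We rank the nodes by price and break ties by the time of the last price change. Flow always descends in this ranking, and a single count bounds both the augmentations and the price recalculations. For networks with at most one arc per ordered pair of nodes, as in the original paper, the same proof improves the bound for the variant with one candidate arc per node from $O(NA^2)$ to $O(N^2A)$.

**Key Words.** Maximum flow, minimum cut, auction algorithms, augmenting paths, complexity analysis.

## 1. Introduction

This paper concerns the max-flow problem in a directed graph with nodes $1,\ldots,N$ and $A\ge1$ arcs. Node 1 is the source and node $N$ is the sink. There are no loops and, as in Ref. 1, there is at most one arc $(i,j)$ for each ordered pair of nodes. Each arc has a real capacity $c_{ij}>0$, and arithmetic operations have unit cost. A flow vector $x$ is *capacity feasible* when $0\le x_{ij}\le c_{ij}$ on every arc. The *surplus* of node $i$ is

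$$g_i=\sum_j x_{ji}-\sum_j x_{ij}. \tag{1}$$

One seeks to maximize $g_N$ over the capacity feasible vectors with zero surplus at all nodes other than 1 and $N$. The dual problem asks for a cut of minimum capacity.

The augmenting path method of Ford and Fulkerson (Ref. 2) becomes polynomial when the paths are shortest (Refs. 3, 4). In such methods, as in the preflow-push method (Ref. 5), flow moves only toward nodes with strictly smaller distance labels. The auction algorithm of Bertsekas (Ref. 1) has labels too, called prices, but it also moves flow between nodes of equal price. The prices alone therefore do not explain why its paths have no cycles, or why flow cannot keep going back and forth across an arc.

The main theorem of Ref. 1, its Proposition 3.1, says that the algorithm nevertheless finds a minimum cut in $O(N^2A)$ time. Beyond the routine invariants, the proof given there has five components:

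1. An induction shows that path construction keeps a certain graph acyclic.
2. An argument by contradiction shows that augmentations do so as well.
3. An analysis with two cases bounds the arc saturations.
4. Contractions of the path are shown to raise prices.
5. A second argument by contradiction shows that recalculating a candidate set raises a price.

We know of no simpler proof of this theorem, and our comparisons are with Ref. 1. Path construction is also treated in Section 3.3 of Ref. 6, and the max-flow algorithm is revisited in Section 4.2 of the draft monograph Ref. 7. Ref. 8 has a short termination proof for a different path construction rule, under which every extension strictly descends in price.

We replace the five components by one inequality and one count. Among nodes of equal price, we rank higher the one that reached this price first. The inequality says that every arc used by the algorithm descends in rank, and its proof needs no induction. The count concerns the occasions on which an arc ceases to be both unsaturated and descending. There are $O(NA)$ such occasions, and each pays for $O(N)$ work. We never need to know whether a given step raises a price.

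These ideas have precedents. Bertsekas compares the times of the last price increases at the two ends of an arc in component 2 above, and we turn that local comparison into a ranking of all nodes. Increasing, lexicographically ordered heights were used to maintain acyclic orientations by Gafni and Bertsekas (Ref. 9). The relabel-to-front method (Ref. 10) maintains a topological order by moving each relabeled node. The principle that an arc becomes usable only when its tail is relabeled is standard for preflow-push methods (Refs. 5, 10), as is our argument that the final cut is minimum. Our contribution is to identify a ranking under which this principle holds for the unmodified auction algorithm, and to derive the whole running time bound from it. The proofs use no result from the references.

Section 2 describes path construction and introduces the ranking. Section 3 states and proves the theorem. Section 4 applies the proof to variants of the algorithm, and Section 5 concludes.

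## 2. Path Construction Algorithm

We begin with terminology. Let $x$ be capacity feasible. Each arc $(i,j)$ of the network gives two *residual arcs*, which are reverses of each other. One goes from $i$ to $j$ and has residual capacity $c_{ij}-x_{ij}$. The other goes from $j$ to $i$ and has residual capacity $x_{ij}$. From now on, "arc" means residual arc unless we say otherwise. There are $2A$ arcs, and fewer than $2N$ leave any node. We write $i\to j$ for an arc with tail $i$ and head $j$, keeping arcs that come from different network arcs distinct.

An arc is *eligible* if its residual capacity is positive. The eligible arcs form the *reduced graph*. Each node has an integer price $p(i)\ge0$, and the pair $(x,p)$ is *valid* if

$$p(i)\le p(j)+1,\qquad\text{for every eligible arc } i\to j. \tag{2}$$

Each node $i$ also has a queue $\mathrm{Cand}(i)$ of distinct arcs leaving $i$. The initial queues may be empty, and are required only to satisfy

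$$p(i)=p(j)+1,\qquad\text{for every arc } i\to j \text{ in } \mathrm{Cand}(i). \tag{3}$$

An arc $i\to j$ is *admissible* if it is eligible, lies in $\mathrm{Cand}(i)$, and satisfies $p(i)\ge p(j)$. These arcs form the *admissible graph*.

The following is the second path construction algorithm of Ref. 1, applied to the reduced graph, with the queue organization that Ref. 1 prescribes for its theorem. It will be called repeatedly. The flow may change between calls, while the prices and queues carry over unchanged. We write $\mathrm{pred}(i)$ for the node preceding $i$ on the current path $P$.

**Algorithm A1. Path Construction.** Given a node $n_1\ne N$ with $p(n_1)<N$, start with $P=(n_1)$.

**Step 1. Examine the Last Node.** Let $i$ be the last node of $P$. Discard inadmissible arcs from the front of $\mathrm{Cand}(i)$. If an admissible arc is reached, go to Step 2. If the queue is exhausted, *scan* $i$ as follows.

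- If no eligible arc leaves $i$, set $p(i)=N$ and go to Step 3.
- Otherwise, set
$$p(i)=1+\min\{p(j)\mid i\to j\text{ is eligible}\}, \tag{4}$$
and fill $\mathrm{Cand}(i)$, in any order, with the eligible arcs attaining the minimum. Go to Step 2 if
$$i=n_1\text{ and }p(i)<N,\qquad\text{or}\qquad i\ne n_1\text{ and }p(i)\le p(\mathrm{pred}(i)), \tag{5}$$
and to Step 3 if not.

**Step 2. Extension.** Append the front arc of $\mathrm{Cand}(i)$ to $P$, leaving it in the queue. If its head is $N$, return $P$. Otherwise, go to Step 1.

**Step 3. Contraction.** If $P=(n_1)$, in which case $p(n_1)\ge N$, report failure. Otherwise, remove the last arc of $P$ and go to Step 1.

To define the ranking, number the price changes $1,2,\ldots$ in order of occurrence, over all nodes and all calls. Let $\tau(i)$ be the number of the latest change of $p(i)$, with $\tau(i)=0$ if there has been none. The *height* of $i$ is

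$$h(i)=p(i)+2^{-\tau(i)}. \tag{6}$$

Heights occur only in the analysis. Since $p(i)<h(i)\le p(i)+1$, a larger price always means a larger height. A node's height changes only when its price does.

**Proposition 2.1.**

(a) Every admissible arc $i\to j$ satisfies $h(i)>h(j)$. In particular, the admissible graph is acyclic.

(b) If a call starts with a valid pair, then the pair stays valid and no price decreases. Whenever Step 1 is entered or $P$ is returned, $P$ is a simple path of admissible arcs, and its nodes have prices below $N$.

**Proof.**

(a) When the arc entered the queue, we had $p(i)=p(j)+1$, by Eq. (3) or (4). The price of $i$ has not changed since then, because a scan requires an empty queue. So either $p(i)>p(j)$ now, or else $p(i)=p(j)$ and the price of $j$ has changed in the meantime, which gives $\tau(j)>\tau(i)$. In both cases, $h(i)>h(j)$.

(b) We use induction on the passes through Step 1. A pass changes no price or queue except those of the last node $i$. A scan sets $p(i)$ either to $N$, when no eligible arc leaves $i$, or to the largest value that (2) allows on the arcs leaving $i$. Thus $p(i)$ does not decrease, and (2) is preserved on the arcs entering $i$ as well.

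Since $P$ is simple, only its last arc can lose admissibility, and then Step 3 removes that arc. Any appended arc is admissible. Hence the new path consists of admissible arcs, and it is simple by (a). Its prices are at most $p(n_1)$, which by (5) stays below $N$ unless the call fails. □

## 3. Auction/Max-Flow Algorithm

A *cut* is a partition $(\mathcal N^+,\mathcal N^-)$ of the nodes with $1\in\mathcal N^+$ and $N\in\mathcal N^-$. Its capacity is the total capacity of the network arcs from $\mathcal N^+$ to $\mathcal N^-$. It is *saturated* if no eligible arc goes from $\mathcal N^+$ to $\mathcal N^-$. The sum of Eq. (1) over $\mathcal N^-$ is the net flow across the cut. Hence, for capacity feasible $x$,

$$\sum_{i\in\mathcal N^-}g_i\le\text{capacity of }(\mathcal N^+,\mathcal N^-), \tag{7}$$

with equality if the cut is saturated.

The algorithm starts from any capacity feasible $x$, nonnegative integer prices, and queues that satisfy (2), (3), and

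$$p(1)=N,\qquad p(N)=0,\qquad g_i\ge0\quad\text{for all }i\ne1. \tag{8}$$

For example, one may fill the network arcs leaving the source to capacity, set all other flows to zero, set all prices except $p(1)$ to zero, and leave the queues empty.

**Algorithm A2. Auction/Max-Flow Iteration.** Choose a node $n_1\ne N$ with $g_{n_1}>0$ and $p(n_1)<N$. If there is none, stop. Otherwise, call Algorithm A1 from $n_1$. If it returns a path $P$, *augment*: send $\delta$ units of flow along $P$, where $\delta$ is the minimum of $g_{n_1}$ and the residual capacities of the arcs of $P$.

This is Algorithm A3 of Ref. 1, where the three path construction steps are written out a second time. The choice of $n_1$ is arbitrary. We allow $O(N)$ time for it, which is enough to inspect every node.

**Proposition 3.1.** For every initialization as above, the following hold.

(a) Up to its augmentation, each iteration is a path construction from $n_1$ to $N$ in the reduced graph, and the prerequisites of that construction are met: $(x,p)$ is valid, $p(n_1)<N$, $p(N)=0$, and the admissible graph is acyclic.

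(b) The algorithm stops after $O(NA)$ iterations. There is then a saturated cut that separates the sink from every other node of nonzero surplus, and this cut has minimum capacity.

(c) The algorithm runs in $O(N^2A)$ time.

**Proof.**

(a) Acyclicity is Proposition 2.1(a), so it suffices to show that an iteration preserves capacity feasibility, (2), and (8). A call to Algorithm A1 does so by Proposition 2.1(b), since it scans neither the sink nor a node of price $N$.

An augmentation uses a simple path, respects the capacities, and moves $\delta\le g_{n_1}$ units of surplus from $n_1$ to $N$. It can make eligible only the reverses of arcs of $P$. These satisfy (2), because prices do not increase along $P$.

(b) Call an arc $i\to j$ *open* if it is eligible and $h(i)>h(j)$, and *closed* otherwise. Admissible arcs are open by Proposition 2.1(a). An arc being discarded in Step 1 is closed, since it is ineligible or has $p(i)<p(j)$. The main observation is that

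$$\text{a closed arc can become open only when the price of its tail rises.} \tag{9}$$

Indeed, a price rise increases one height, so it can open only arcs leaving that node. An augmentation opens nothing, since it adds residual capacity only to reverses of open arcs, and these ascend in height.

A price rises only from one of the values $0,\ldots,N-1$, hence at most $N$ times. By (9), each arc opens at most $N$ times, and so it closes at most $N+1$ times. The total number of closings is therefore at most

$$K=2A(N+1). \tag{10}$$

This bounds both of the main operations.

(i) *There are at most $K+N$ augmentations.* Each one closes an arc of $P$ or reduces $g_{n_1}$ to zero. The latter happens at most once per node, since only the sink ever gains surplus.

(ii) *There are at most $K+N$ scans.* Consider two successive scans of a node $i$. The first left $p(i)<N$, so it put an admissible, and hence open, arc in $\mathrm{Cand}(i)$. That arc was discarded before the second. Thus an arc leaving $i$ closes between any two successive scans of $i$.

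Every contraction immediately follows a scan, and every iteration ends immediately after a scan or an augmentation. Since $P$ is simple, it follows that:

(iii) *A stretch of the computation without a scan or an augmentation contains at most one contraction, one choice of $n_1$, and $N-1$ extensions.*

By (i)–(iii), the algorithm stops, and it does so after $O(NA)$ iterations.

At that point, let $\mathcal N^-$ consist of the nodes from which $N$ can be reached in the reduced graph, and let $\mathcal N^+$ consist of the rest. Applying (2) along a simple path to $N$ gives $p(i)\le N-1$ for all $i\in\mathcal N^-$. Hence $1\in\mathcal N^+$, and we have a cut, which is saturated by construction. By the stopping rule and (8), every node of $\mathcal N^-$ other than $N$ has zero surplus. The capacity of this cut is therefore $g_N$, by the equality case of (7). By (7) and (8), no cut has capacity less than $g_N$.

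(c) An augmentation takes $O(N)$ time. So does a scan, including the later discarding of the arcs that it queues, because fewer than $2N$ arcs leave a node. Apart from discards, each stretch in (iii) also takes $O(N)$ time. Discarding the initial queue entries and finding the final cut take $O(A)$ time. By (i) and (ii), the total is

$$O\bigl(N(K+N)+A\bigr)=O(N^2A). \qquad\square$$

## 4. Implementation Variants

Nothing in this section is needed for Proposition 3.1. We first show that its parts (b) and (c) hold for three modifications proposed in Ref. 1, alone or in combination, under the assumptions of Section 1. We then recover a finer estimate from the original analysis.

**One Candidate per Node.** Suppose that a scan queues only one arc attaining the minimum in Eq. (4). The code tested in Ref. 1 is based on this variant, for which the bound given there is $O(NA^2)$. Our proofs use only that a scan queues a nonempty set of minimizing arcs. They apply unchanged and give $O(N^2A)$.

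**Strict Test for Extensions.** Suppose that Step 1 also discards arcs $i\to j$ with $p(i)=p(j)$. Appended arcs are still admissible, so only (ii) needs adjustment. An arc queued at one scan and discarded before the next has either closed or had the price of its head rise. The second event occurs at most $N$ times per arc. Thus there are at most $K+N+2AN$ scans, and the time bound is unchanged.

**Greedy Augmentations.** Suppose that an augmentation treats the arcs of $P$ in order, sending along each the minimum of its residual capacity and the current surplus of its tail. This preserves capacity feasibility and (8), and flow still moves only along open arcs. So only (i) needs adjustment.

A node of $P$ other than $N$ is left with positive surplus only if its outgoing arc in $P$ closes. Since $n_1$ had positive surplus beforehand, an augmentation that closes $s$ arcs changes the number of nonsink nodes with positive surplus by at most $s-1$, which is a decrease when $s=0$. This number starts below $N$ and is never negative. Summing over the augmentations shows again that there are at most $K+N$ of them.

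**Work for Scans.** For the unmodified algorithm, Ref. 1 shows that the scans take only $O(NA)$ time in total. This also follows from (9).

Suppose that a scan of $i$, other than its first, leaves $p(i)$ unchanged. Then some eligible arc $i\to j$ has $p(j)=p(i)-1$, so it is open. By (9), it has been open ever since the preceding scan of $i$. Prices do not decrease, so it attained the minimum in that scan and was queued. Being open, it was never discarded. This is impossible, since a scan requires an empty queue.

Each node is therefore scanned at most $N+1$ times, each time at a cost proportional to its degree, which gives $O(NA)$ in total. The cost of a scan was the only place where we used the absence of parallel network arcs. Hence Proposition 3.1, for the unmodified algorithm, holds with parallel arcs too.

## 5. Conclusions

Although the auction algorithm sends flow between nodes of equal price, it always sends flow strictly downward in the heights (6). This fact excludes cycles and limits each arc to $N+1$ closings, which account for both the augmentations and the scans. Because the count does not require a scan to raise a price, it also gives the $O(N^2A)$ bound with one candidate per node, in networks without parallel arcs.
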